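\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Greedy Quantization of Neural Networks\\ Is Stable on Every Data Set}
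\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy path-following algorithm of Lybrand and Saab quantizes a neuron in one deterministic pass. Its existing guarantees require random data with independent features. We prove that it is stable on \emph{every} data set when the weights are random. If a neuron is uniformly distributed in the cube spanned by a one-bit, ternary, or larger equispaced alphabet, then the error has variance at most $R^2/(\pi^2-4)$ in every direction, where $R$ is the largest norm of a feature. The bound does not depend on the width, the number of samples, or the correlations and order of the features. A bound of the same form holds for Gaussian weights over an explicit range of scales. We deduce guarantees for generalization under general data distributions, for weights that depend on the data, and for all layers of a random ReLU network. The main obstacle is that the quantizer can be overloaded at a constant fraction of the steps. We overcome it by showing that the greedy step preserves a Poincar\'e inequality for odd functions with no loss in the constant.
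\end{abstract}

\noindent\textbf{Keywords:} quantization, neural networks, greedy algorithms, discrepancy theory, Poincar\'e inequalities

\section{Introduction}

Trained neural networks are expensive to store and to run, and much of the expense lies in their weights. Post-training quantization replaces each weight by one of a few symbols, using a batch of data to decide which. One of the simplest such methods is the greedy path-following quantization (GPFQ) of \citet{LS21}. It visits the $N$ weights of a neuron in order and picks, each time, the symbol that minimizes the error accumulated on $m$ data points. It is deterministic, costs $O(Nm)$ operations per neuron, and works on image classifiers with as few as three symbols.

The theory of GPFQ describes a rather different situation. It treats the $N$ features as independent random vectors, whereas pixels and hidden activations are strongly correlated and badly conditioned. Some assumption is unavoidable. \citet{LS21} observe that an adversary who knows the weights can make the error grow like $\sqrt N$, which is no better than rounding each weight separately. They regard this adversary as contrived, and ask for a theory that allows dependent features, structured data, and hidden layers.

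We show that the adversary's power comes from its knowledge of the weights. However the data are chosen, the error on a typical neuron does not grow with $N$ at all.

\subsection{Contributions}
All of our results concern the unmodified algorithm with a fixed finite alphabet.
\begin{itemize}
\item Theorem \ref{thm:main} proves stability for every data matrix, when the weights are uniform on the cube, belong to a wider class of bounded symmetric laws, or are Gaussian. For bounded weights its covariance bound is within a factor $2.05$ of the best possible one.
\item Theorem \ref{thm:gen} controls the error on every test point, inside or outside the span of the training data. It gives generalization rates for clustered data and for data on manifolds.
\item Theorem \ref{thm:trained} lets the weights depend on the data, at a price measured by relative entropy. This connects the stable regime to the adversarial one.
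\item Theorem \ref{thm:hidden} analyzes the hidden-layer recursion and bounds the end-to-end error of ternary GPFQ on a random ReLU network with arbitrary inputs.
\item Proposition \ref{prop:examples} shows that the symmetry and the spread that we require of the weights are both needed.
\end{itemize}

\section{Notation}

The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a real random variable, $\|\cdot\|$ with no subscript is the $L^2$ norm. A random vector $Z$ is \emph{symmetric} if $-Z$ has the same law. The letter $U$ always denotes a uniform random variable on $[-\frac12,\frac12]$. The standard normal density and distribution function are $\gamma$ and $\Gamma$, and $\bar\Gamma=1-\Gamma$. For $b\geq0$ we put
\[
\clip_b(y)=\max\{-b,\min\{y,b\}\},\qquad \soft_b(y)=y-\clip_b(y).
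\]

A data matrix $X\in\R^{m\times N}$ has samples as its rows and features $X_1,\dots,X_N$ as its columns. We assume that the columns are nonzero, and set
\[
d=\operatorname{rank}X,\qquad R=\max_t\|X_t\|_2,\qquad D=\operatorname{diag}(\|X_1\|_2,\dots,\|X_N\|_2).
\]
We measure weights in units of the quantization step. The alphabet is then $\Ac=\{-A,-A+1,\dots,A\}$ for some $A\in\{\frac12,1,\frac32,\dots\}$, so that $A=\frac12$ is the one-bit case and $A=1$ is the ternary case. The point of $\Ac$ nearest to $s$ is $\Qc(s)$, with any fixed rule for ties, and $r(s)=s-\Qc(s)$. We call the quantizer \emph{overloaded} at $s$ if $|s|>A+\frac12$.

\section{Background}

Quantizing a neuron $w\in\R^N$ means finding $q\in\Ac^N$ such that $X(w-q)$ is small. This is a problem in discrepancy theory. The Gram--Schmidt walk of \citet{BDGL18}, an algorithmic form of the theorem of \citet{Ban98}, produces an error that is subgaussian at scale $R$ for every $X$. \citet{HSSZ24} sharpened its analysis and obtained a covariance bound of ridge type. \citet{ALS21} came within a logarithmic factor of the subgaussian bound by a one-pass signing algorithm. \citet{KRR24} removed the logarithm, and \citet{AA26} did so in linear time. These algorithms use carefully designed randomization.

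Much less is known about the greedy rule. Against an adaptive adversary its error is of order $\sqrt N$ \citep{Spe77}. \citet{ANSV18} analyze it for independent vectors from a fixed, well-behaved distribution. \citet{CDE26} prove a bound independent of $N$ for unit vectors taken from a finite set. That bound is $(2/\delta)^{m-1}$, where $\delta$ is the least nonzero distance from a vector of the set to a subspace spanned by others.

For GPFQ itself, \citet{LS21} treat independent Gaussian columns. \citet{ZZS23} extend this to Gaussian clusters and to independent bounded columns that are spread over all directions, with squared relative error of order $m\log N/N$ in the isotropic case. These theorems hold for fixed weights and random data, so they and ours do not contain one another.

Guarantees for arbitrary data have so far required a different algorithm. \citet{MS23} first move the weights within the kernel of $X$. \citet{ZS23} replace the rounding in GPFQ by stochastic rounding. For depth $L$ and Gaussian weights they obtain squared relative error $m(\log N_{\max})^{L+1}/N_{\min}$, using an alphabet that grows with the width so that overload does not occur. Overload is also an obstacle for the related method OPTQ \citep{FAHA23}. \citet{CCKD23} show that it can destroy the advantage of error feedback, and the generalization theory of \citet{GS26} uses an infinite alphabet. To our knowledge, no earlier result gives a bound for the greedy rule with a fixed finite alphabet that is independent of both $N$ and the geometry of the data.

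\section{Algorithm and Intuition}\label{sec:alg}

In the first layer, GPFQ starts from $u_0=0\in\R^m$ and runs
\begin{equation}\label{eq:first}
q_t=\argmin_{p\in\Ac}\|u_{t-1}+(w_t-p)X_t\|_2,\qquad u_t=u_{t-1}+(w_t-q_t)X_t,
\end{equation}
so that $u_N=X(w-q)$. In a hidden layer, let $Y$ and $\widetilde Y$ be the inputs produced by the original and the quantized network. The recursion is then
\begin{equation}\label{eq:hidden}
q_t=\argmin_{p\in\Ac}\|u_{t-1}+w_tY_t-p\widetilde Y_t\|_2,\qquad u_t=u_{t-1}+w_tY_t-q_t\widetilde Y_t.
\end{equation}

A step of \eqref{eq:first} changes the state only along $X_t$. Write $u_{t-1}=y_tX_t+u^\perp$ with $u^\perp\perp X_t$. Then
\begin{equation}\label{eq:step}
q_t=\Qc(w_t+y_t),\qquad u_t=\xi_tX_t+u^\perp,\qquad w_t-q_t=\xi_t-y_t,\qquad\text{where }\xi_t=r(w_t+y_t).
\end{equation}
The law of $\xi_t$ is explicit for suitable weights. In the absence of overload, this is the classical principle of dithering \citep{Sch64}.

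\begin{lemma}\label{lem:law}
For each $s\in\R$, the variable $r(s+U)$ has the law of $\soft_A(s)+U$. If $v$ is symmetric, independent of $U$, and $|v|\le A$, then for each $y\in\R$ the variable $r(y+v+U)$ has the law of $\soft_{A-v}(y)+U$.
\end{lemma}
\begin{proof}
If $|s|\le A$ there is no overload, and $r$ reduces an interval of length one modulo $A+\mathbb Z$. If $|s|>A$, then $\Qc(s+U)=A\operatorname{sign}(s)$. This proves the first claim. For the second, $\soft_A(y+v)$ equals $\soft_{A-v}(y)$ when $y\ge0$ and $\soft_{A+v}(y)$ when $y<0$.
\end{proof}

With an infinite alphabet the soft threshold would vanish. Each step would erase the component of the state along $X_t$ and replace it by fresh noise, and induction would give $\E u_tu_t^T\preceq R^2I/12$. This is essentially the mechanism used by \citet{ALS21} and \citet{ZS23}.

With a finite alphabet, a step with large $|y_t|$ only translates the state and adds noise. Such steps need not be rare, for instance when long and short parallel columns alternate. The recursion for the covariance then no longer closes. A drift argument for $\|u_t\|_2$ also fails, since the columns may be almost orthogonal to a long state vector.

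We instead follow a test function backwards in time. Averaging $f(u_t)^2$ over $w_t$ gives the square of a conditional mean plus the square of a conditional standard deviation. The gradients of these two functions of $u_{t-1}$ are jointly controlled by the gradient of $f$, as in the semigroup method \citep{BGL14}. If both functions had mean zero, a Poincar\'e inequality for $u_{t-1}$ would pass to $u_t$. For odd $f$ the conditional mean is odd, but the standard deviation is even. We make it odd by multiplying it by a function that passes from $-1$ to $1$ as $y_t$ crosses zero. This has a cost only where $|y_t|$ is small, and there the step contracts strongly enough to pay for it.

\section{Main Results}

We consider two models for the weights.

\begin{assumption}[Bounded weights]\label{as:bdd}
We have $w_t=v_t+U_t$, where all the $v_t$ and $U_t$ are independent, each $U_t$ is uniform on $[-\frac12,\frac12]$, and each $v_t$ is symmetric with $|v_t|\le A-\frac12$.
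\end{assumption}

\begin{assumption}[Gaussian weights]\label{as:gauss}
The $w_t$ are independent $\Nc(0,\sigma^2)$ variables, with $0.45\le\sigma\le\frac13(A+\frac12)$.
\end{assumption}

Let $\Bc=\{-A+\frac12,\dots,A-\frac12\}$ be the set of thresholds of $\Qc$. Taking $v_t$ uniform on $\Bc$ shows that Assumption \ref{as:bdd} covers the uniform law on $[-A,A]^N$. It also covers arbitrary magnitudes $|v_t|\le A-\frac12$ with random signs, smoothed over one step.

\citet{LS21} choose the radius of the alphabet as $C_\alpha$ times the median absolute weight. For Gaussian weights, their best ternary setting on ImageNet ($C_\alpha=3$) corresponds to $\sigma\approx0.494$. Their best $3$-bit and $4$-bit settings on CIFAR10 correspond to $\sigma\approx1.30$ and $\sigma\approx2.22$. All three satisfy Assumption \ref{as:gauss}.

The following property is the invariant on which our results rest. A \emph{test function} is a $C^1$ function whose gradient grows at most polynomially.

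\begin{definition}
We write $Z\in\Pc(T)$ if $Z$ is a symmetric random vector with finite moments of all orders and $\E f(Z)^2\le T\,\E\|\nabla f(Z)\|_2^2$ for every odd test function $f$.
\end{definition}

This class is closed under linear maps of norm at most one. Theorem \ref{thm:core}, proved in Section \ref{sec:core}, shows that the state of GPFQ never leaves it.

\begin{theorem}[Stability]\label{thm:main}
Let $X$ be any data matrix and let $w$ satisfy Assumption \ref{as:bdd} or \ref{as:gauss}. Then for all $t\le N$ and $p\ge1$, the iterates of \eqref{eq:first} satisfy
\[
\E\,u_tu_t^T\preceq TR^2I,\qquad \P\Big(\|u_t\|_2\ge eR\sqrt{T(d+p^2)}\Big)\le e^{-2p}.
\]
For each unit vector $\theta$, the tail bound also holds for $|\langle\theta,u_t\rangle|$ with $d$ replaced by $1$. Under Assumption \ref{as:bdd} one may take $T=1/(\pi^2-4)$. Under Assumption \ref{as:gauss}, $T$ depends only on $A$ and $\sigma$.
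\end{theorem}
\begin{proof}
Theorem \ref{thm:core} gives $u_t\in\Pc(TR^2)$. Linear test functions give the covariance bound. For the tails, apply Lemma \ref{lem:class}(a) to the projection of $u_t$ onto the column space of $X$, or onto $\theta$.
\end{proof}

\begin{remark}
For the ternary alphabet and $w$ uniform on $[-1,1]^N$, the theorem gives
\[
\frac{\E\|Xw-Xq\|_2^2}{\E\|Xw\|_2^2}\le0.52\,\frac{dR^2}{\|X\|_F^2}.
\]
The right side is $0.52\,d/N$ when the columns have equal norms. For $X=I$, Lemma \ref{lem:law} gives $\E u_Nu_N^T=I/12$, so the constant $1/(\pi^2-4)$ cannot be improved by a factor larger than $2.05$.
\end{remark}

The next theorem concerns data that the algorithm has not seen. For columns of equal norm, its first bound has the form of the bound of \citet{HSSZ24} for the Gram--Schmidt walk.

\begin{theorem}[Generalization]\label{thm:gen}
In the setting of Theorem \ref{thm:main},
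\begin{equation}\label{eq:ridge}
\E\,(w-q)(w-q)^T\preceq KR^2\,(X^TX+D^2)^{-1},
\end{equation}
where $K=4$ under Assumption \ref{as:bdd} and $K=K(A,\sigma)$ under Assumption \ref{as:gauss}.

Suppose now that the rows of $X$ and a test point $z$ are drawn independently of each other and of $w$ from any distribution on $[-1,1]^N$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\E zz^T$. For $\kappa\ge1$, let $\Omega_\kappa$ be the event $\min_t\|X_t\|_2^2\ge m/\kappa$. Then
\begin{equation}\label{eq:test}
\E\big[\langle z,w-q\rangle^2\mathbf 1_{\Omega_\kappa}\big]\le2K\kappa\min_{0\le k\le N}\Big(\frac{kN}{\min\{m,N\}}+\sum_{i>k}\lambda_i\Big).
\end{equation}
\end{theorem}
\begin{proof}
Take $\eps\in(0,1]$ and $T$ from Theorem \ref{thm:core}, and let $B$ be the matrix obtained by stacking $X$ on $\eps D$. That theorem gives $B\,\E(w-q)(w-q)^TB^T\preceq TR^2I$. Since $B$ is injective,
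\[
\E(w-q)(w-q)^T\preceq TR^2(B^TB)^{-1}\preceq T\eps^{-2}R^2(X^TX+D^2)^{-1}.
\]
Under Assumption \ref{as:bdd} we can take $T\eps^{-2}=3.6$. This proves \eqref{eq:ridge}.

For \eqref{eq:test} we use a leave-one-out argument from ridge regression \citep{MR22}. Put $n=\max\{m,N\}$ and $H=X^TX+zz^T$. On $\Omega_\kappa$ we have $R^2\le m$ and $D^2\succeq(m/\kappa)I$, so
\[
R^2(X^TX+D^2)^{-1}\preceq\kappa m(X^TX+mI)^{-1}\preceq\kappa n(X^TX+nI)^{-1}.
\]
Since $\|z\|_2^2\le n$, the Sherman--Morrison formula and exchangeability give
\[
\E\,z^T(X^TX+nI)^{-1}z\le2\,\E\,z^T(H+nI)^{-1}z=\frac2{m+1}\,\E\tr H(H+nI)^{-1}.
\]
Compute the trace in an eigenbasis of $\E zz^T$. Bound $H(H+nI)^{-1}$ by $I$ on the first $k$ basis vectors and by $H/n$ on the others. The expected trace is at most $k+\frac{m+1}n\sum_{i>k}\lambda_i$, and \eqref{eq:test} follows.
\end{proof}

\begin{remark}
If the data lie in $k$ balls of radius $\delta\sqrt N$, then $\sum_{i>k}\lambda_i\le\delta^2N$. If they lie on an $s$-dimensional set, in the sense that $O(\delta^{-s})$ such balls suffice for each $\delta\le1$, then \eqref{eq:test} is $O(\kappa N\min\{m,N\}^{-2/(s+2)})$. Rounding each weight separately has squared error of order $\E\|z\|_2^2$, which is typically of order $N$.
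\end{remark}

Trained weights depend on the data. The next result bounds the cost of this dependence.

\begin{theorem}[Dependent weights]\label{thm:trained}
Fix $X$. Let $\mu$ be a law on $\R^N$ satisfying Assumption \ref{as:bdd} or \ref{as:gauss}, and let $\nu$ be any law on $\R^N$, possibly depending on $X$. With $T$ as in Theorem \ref{thm:main},
\begin{equation}\label{eq:kl1}
\E_\nu\|Xw-Xq\|_2\le e\sqrt T\,R\,\big(\sqrt d+2+\KL(\nu\|\mu)\big).
\end{equation}
If $\mu$ satisfies Assumption \ref{as:bdd} with $|v_t|\le A-1$, then for all $\theta\in\R^m$ and $t\le N$,
\begin{equation}\label{eq:kl2}
\E_\mu e^{\langle\theta,u_t\rangle}\le e^{5R^2\|\theta\|_2^2/8},\qquad \E_\nu\|Xw-Xq\|_2^2\le R^2\big(2d+5\KL(\nu\|\mu)\big).
\end{equation}
\end{theorem}
\begin{proof}
Put $W=\|u_N\|_2/(eR\sqrt T)-\sqrt d$. Theorem \ref{thm:main} gives $\mu(W\ge p)\le e^{-2p}$ for $p\ge1$, so $\E_\mu e^W\le e+e^{-1}\le e^2$. Lemma \ref{lem:standard}(d) now gives \eqref{eq:kl1}.

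The first bound in \eqref{eq:kl2} is Lemma \ref{lem:subg}. Average it over a centered Gaussian $\theta$ on the column space of $X$ with covariance $2I/(5R^2)$. This gives $\E_\mu\exp(\|u_N\|_2^2/(5R^2))\le2^{d/2}$, and Lemma \ref{lem:standard}(d) applies again.
\end{proof}

\begin{remark}
Suppose that a network is sampled from a Gibbs posterior, with density proportional to $e^{-\mathcal L}$ relative to a product prior. Suppose also that each of the $n$ first-layer neurons has prior $\mu$, and that the training loss $\mathcal L\ge0$ has prior mean $O(m)$. By Jensen's inequality the posterior has relative entropy $O(m)$. By superadditivity, the relative entropies of these neurons average $O(m/n)$. Hence \eqref{eq:kl1} bounds their average error by $O(R\sqrt m)$ as soon as $n\ge\sqrt m$.
\end{remark}

Our last theorem treats the recursion \eqref{eq:hidden}.

\begin{theorem}[Hidden layers]\label{thm:hidden}
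\textup{(a)} Let $Y,\widetilde Y\in\R^{m\times N}$ be arbitrary, let $\widetilde R=\max_t\|\widetilde Y_t\|_2$, and let $w$ satisfy Assumption \ref{as:bdd}. The output of \eqref{eq:hidden} satisfies
\[
\big(\E\|Yw-\widetilde Yq\|_2^2\big)^{1/2}\le\widetilde R\sqrt{\frac m{\pi^2-4}}+\big(7+\max_t\E w_t^2\big)^{1/2}\|Y-\widetilde Y\|_F.
\]
\textup{(b)} Let $\Phi$ be a ReLU network without biases, with layers of widths $N_1,\dots,N_L\ge2$ and independent weights uniform on $[-1,1]$. Let $\widetilde\Phi$ be its ternary quantization by \eqref{eq:first} and \eqref{eq:hidden}. For every data matrix $X$,
\[
\frac{\E\|\Phi(X)-\widetilde\Phi(X)\|_F^2}{\E\|\Phi(X)\|_F^2}\le C^Lm\Big(\frac{R^2}{\|X\|_F^2}+\sum_{\ell=1}^{L-1}\frac{\log N_\ell}{N_\ell}\Big).
\]
\end{theorem}
\begin{proof}
(a) We couple $u_t$ with the state $u_t'$ of \eqref{eq:first} run on $\widetilde Y$, skipping zero columns, with weights $v_t+U_t'$. Suppose that $\widetilde Y_t\ne0$, and write $Y_t=a\widetilde Y_t+Z_t$ with $Z_t\perp\widetilde Y_t$. Let $y,y'$ be the coefficients of $u_{t-1},u'_{t-1}$ along $\widetilde Y_t$. The new coefficients are
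\[
\xi=r(y+av_t+aU_t),\qquad \xi'=r(y'+v_t+U_t').
\]
Given the past and $v_t$, couple the uniform variables $U_t,U_t'$ as in Lemma \ref{lem:coupling}. Since $\E v_t=0$, conditionally on the past we have
\[
\E(\xi-\xi')^2\le(y-y')^2+(7+\E v_t^2)(a-1)^2.
\]
Orthogonally to $\widetilde Y_t$, the difference of the two states changes by the centered term $w_tZ_t$. Therefore
\[
\E\|u_t-u_t'\|_2^2\le\E\|u_{t-1}-u_{t-1}'\|_2^2+(7+\E w_t^2)\|Y_t-\widetilde Y_t\|_2^2.
\]
This also holds when $\widetilde Y_t=0$. Sum over $t$, and bound $u_N'$ by Theorem \ref{thm:main}.

(b) Let $Y^{(\ell)},\widetilde Y^{(\ell)}$ be the outputs of layer $\ell$, with $Y^{(0)}=\widetilde Y^{(0)}=X$. Define
\[
s_\ell^2=\E\|Y^{(\ell)}\|_F^2,\qquad \Delta_\ell^2=\E\|Y^{(\ell)}-\widetilde Y^{(\ell)}\|_F^2,\qquad R_\ell^2=\E\max_t\|\widetilde Y^{(\ell)}_t\|_2^2.
\]
Symmetry of the weights gives $s_\ell^2=N_\ell s_{\ell-1}^2/6$. Apply (a) conditionally on the earlier layers. As the ReLU is $1$-Lipschitz, $\Delta_\ell\le\sqrt{N_\ell}(\sqrt m\,R_{\ell-1}+3\Delta_{\ell-1})$, that is,
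\begin{equation}\label{eq:depth}
\Delta_\ell/s_\ell\le\sqrt6\,\big(\sqrt m\,R_{\ell-1}/s_{\ell-1}+3\Delta_{\ell-1}/s_{\ell-1}\big).
\end{equation}
To bound $R_\ell$, condition on $Y=Y^{(\ell-1)}$ and $\widetilde Y=\widetilde Y^{(\ell-1)}$. Since $0\in\Ac$, we have $\|u_t\|_2\le\|u_{t-1}+w_tY_t\|_2$. By Lemma \ref{lem:standard}(e) and induction, the final state and $Yw$ both have $L^p$ norm at most $\sqrt p\,\|Y\|_F$. So $\widetilde Yq$ has $L^p$ norm at most $2\sqrt p\,\|Y\|_F$. Taking $p=2+\log N_\ell$ yields
\[
R_\ell^2\le4pN_\ell^{2/p}s_{\ell-1}^2\lesssim s_\ell^2\log N_\ell/N_\ell .
\]
Insert this in \eqref{eq:depth} and iterate from $\Delta_0=0$.
\end{proof}

\section{Three Examples}

The following planar examples show the limits of Theorems \ref{thm:main} and \ref{thm:trained}.

\begin{proposition}\label{prop:examples}
Let $\Ac=\{-1,0,1\}$. For each statement below there are arbitrarily large $N$ and matrices $X\in\R^{2\times N}$ with $R\le2$ for which it holds.
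\begin{enumerate}
\item[(a)] For fixed $0<a<\frac12$ and $w$ uniform on $[-a,a]^N$, we have $\E\|u_N\|_2^2\ge c_a\sqrt N$ with $c_a>0$.
\item[(b)] For every $w\in[\frac18,\frac14]^N$, we have $\|u_N\|_2^2\ge N/640$.
\item[(c)] For $w$ uniform on $[0,1]^N$, we have $\max_t\|u_t\|_2^2\ge cN$ with probability at least $\frac12$.
\end{enumerate}
\end{proposition}

The case $a=\frac12$ is stable by Theorem \ref{thm:main}, so (a) shows that the width of $U_t$ in Assumption \ref{as:bdd} cannot be reduced. Part (b) shows that the linear dependence on $\KL$ in \eqref{eq:kl2} is necessary: the uniform law on $[\frac18,\frac14]^N$ has entropy $N\log8$ relative to the uniform law on $[-\frac12,\frac12]^N$. Part (c) has $v_t=\frac12$, and shows that symmetry cannot be dropped.

\begin{proof}
Write the state as $(\alpha,\beta)$. For (a) and (b), suppose that $|w_t|\le a$ and put $\delta=\frac12-a$. Use $n$ rounds, each consisting of the column $(1,\eta)$ followed by $\lceil1/\delta\rceil$ copies of $(\delta,0)$.

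Suppose that a round starts with $|\alpha|\le\delta/2$ and $|\beta|\le\delta/(2\eta)$. At its first column $|y_t|<\delta$, so $q_t=0$. Then $\beta$ changes by $\eta w_t$, and afterwards $|\alpha|\le\frac12$. At the short columns $y_t=\alpha/\delta$ and $|r(w_t+y_t)|\le\max\{\frac12,|y_t|-\frac12\}$, so these columns restore $|\alpha|\le\delta/2$. Let $W_k$ be the sum of the first weights of the first $k$ rounds. We conclude that $\beta=\eta W_n$ at the end, provided that $\max_k|W_k|\le\delta/(2\eta^2)$.

For (a), take $\eta^2=\delta/(2\sqrt n)$. By Donsker's theorem, the event that $\max_k|W_k|\le\sqrt n$ and $|W_n|\ge a\sqrt n$ has probability bounded below for large $n$. On this event $\beta^2\ge\delta a^2\sqrt n/2$. For (b), take $a=\frac14$ and $\eta^2=1/(2n)$. Then $N=5n$ and $k/8\le W_k\le k/4$, so $\beta^2\ge n/128$.

For (c), alternate the columns $(1,0)$ and $(\frac12,\eta)$, where $\eta\le\frac1{30}$. Suppose that a round starts with $|\alpha|\le\frac12$ and $|\beta|\le1/(200\eta)$. By Lemma \ref{lem:law}, the first column makes $\alpha$ uniform on $[-\frac12,\frac12]$. At the second column $y_t=2\alpha+\zeta$ with $|\zeta|\le\frac1{40}$, and $\xi_t$ has the law of $(y_t-\frac12)_++U$. The new first coordinate $(\xi_t-\zeta)/2$ again lies in $[-\frac12,\frac12]$. The expected change in $\beta$ is
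\[
-\eta\,\E\min\{y_t,\tfrac12\}\ge\eta\,(\tfrac1{16}-\tfrac1{40})\ge\eta/30 .
\]
Each change is at most $2\eta$ in size. By optional stopping, the expected number of rounds until $|\beta|>1/(200\eta)$ is at most $\eta^{-2}$. Use $\lceil2\eta^{-2}\rceil$ rounds and apply Markov's inequality.
\end{proof}

\section{Future Work}

We have not proved a subgaussian bound for the full cube $[-A,A]^N$, since \eqref{eq:kl2} needs half a step of room at each end of the alphabet. For Gaussian weights our constant is not explicit, and the exact range of scales for which GPFQ is stable on all data is unknown. Theorem \ref{thm:hidden} shows that the correction term in \eqref{eq:hidden} does limited harm, but not that it helps, and its factor $C^L$ is probably pessimistic. Finally, our argument uses the fact that a greedy step can be coupled so as not to expand distances. It would be valuable to find a substitute for this property that applies to OPTQ with a finite alphabet.

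\section{Proofs: Supporting Lemmata}

We first collect standard facts, for which see \citet{BLM13} and \citet{BGL14}.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(a)] For locally Lipschitz $f$ and $g\sim\Nc(0,1)$, we have $\Var f(U)\le\pi^{-2}\E f'(U)^2$ and $\Var f(g)\le\E f'(g)^2$.
\item[(b)] If a finite union of intervals has standard Gaussian measure $\Gamma(x)$, then the sum of $\gamma$ over its boundary points is at least $\gamma(x)$.
\item[(c)] If $f$ is $L$-Lipschitz and $g\sim\Nc(0,I)$, then $\E e^{f(g)-\E f(g)}\le e^{L^2/2}$.
\item[(d)] For probability measures $\mu,\nu$ and $f$ bounded below, $\E_\nu f\le\KL(\nu\|\mu)+\log\E_\mu e^f$.
\item[(e)] Let $p\ge2$, let $Y$ be a fixed vector, and let $w\in[-1,1]$ be symmetric and independent of a random vector $u$. Then $(\E\|u+wY\|_2^p)^{2/p}\le(\E\|u\|_2^p)^{2/p}+(p-1)\|Y\|_2^2$.
\end{enumerate}
\end{lemma}

Part (e) follows from Bonami's two-point inequality, applied to the sign of $w$, and Minkowski's inequality in $L^{p/2}$. The scalar two-point inequality suffices because, by convexity of $x\mapsto x^{p/2}$, parallel vectors are the worst case.

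\begin{lemma}\label{lem:class}
Let $Z\in\Pc(T)$ take values in $\R^d$.
\begin{enumerate}
\item[(a)] For $p\ge1$, we have $\P\big(\|Z\|_2\ge e\sqrt{T(d+p^2)}\big)\le e^{-2p}$.
\item[(b)] Let $h_1,h_2$ be odd and locally Lipschitz. Suppose that $\|\nabla h_1\|_2^2+\|\nabla h_2\|_2^2\le\Lambda$ Lebesgue almost everywhere, where $\Lambda$ is continuous and grows at most polynomially. Then $\E[h_1(Z)^2+h_2(Z)^2]\le T\,\E\Lambda(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply the definition to $f_i(z)=\|z\|_2^{p-1}z_i$ and sum over $i$. This gives
\[
\E\|Z\|_2^{2p}\le T(p^2+d-1)\,\E\|Z\|_2^{2p-2}.
\]
By H\"older's inequality, $(\E\|Z\|_2^{2p})^{1/p}\le T(p^2+d)$. Now use Markov's inequality.

(b) Let $\chi$ be an even, smooth, compactly supported probability density. The functions $h_i*\chi$ are odd test functions. By Jensen's inequality, $\sum_i\|\nabla(h_i*\chi)\|_2^2\le\Lambda*\chi$ at every point. Apply the definition, shrink the support of $\chi$, and use dominated convergence.
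\end{proof}

\begin{lemma}\label{lem:coupling}
For $s,s',a\in\R$ there is a coupling of two uniform variables $U,U'$ on $[-\frac12,\frac12]$ such that $\xi=r(s+aU)$ and $\xi'=r(s'+U')$ satisfy
\[
\E(\xi-\xi')^2\le(s-s')^2+7(a-1)^2.
\]
\end{lemma}
\begin{proof}
Since $U$ is symmetric, we may assume that $a\ge0$. Put $\delta=|a-1|$, and let $\chi$ be the quantile function of $J=\xi-\soft_A(s)+\frac12$. We first show that
\begin{equation}\label{eq:quant}
|\chi(\omega)-\omega|\le3\delta/2\qquad(0<\omega<1).
\end{equation}
By Lemma \ref{lem:law}, $J$ is uniform on $[0,1]$ when $a=1$. If $a<1$, then $J\in[0,1]$, with density at most $1/a$ when $a>0$. Hence $a\omega\le\chi(\omega)\le1-a(1-\omega)$. If $a>1$, then $J\in[-\delta/2,1+\delta/2]$, with density at least $1/a$ on $[0,1]$. Hence $\chi(\omega)\le a\omega$ for $\omega\le1/a$, and $\chi(\omega)\le1+\delta/2\le\omega+3\delta/2$ otherwise. The lower bound is symmetric. This proves \eqref{eq:quant}.

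Couple $\xi$ and $\xi'$ monotonically. As $\xi'$ is a translate of a uniform variable, \eqref{eq:quant} gives $\Var(\xi-\xi')\le9\delta^2/4$. We claim that $\soft_A(s')-\E\xi\le\max\{|s-s'|,2\delta\}$.
\begin{itemize}
\item If $s'\ge A$, this follows from $\E\xi\ge s-A$.
\item If $s'<A$ and $s\le-A-\delta/2$, then $\E\xi=s+A$, while $\soft_A(s')\le s'+A$.
\item If $s'<A$ and $s>-A-\delta/2$, then $\soft_A(s')\le0$, while $\E\xi\ge-2\delta$ by \eqref{eq:quant}.
\end{itemize}
By symmetry the same bound holds for $|\E(\xi-\xi')|$. Adding the squared mean to the variance finishes the proof.
\end{proof}

\section{Proofs: Core Lemmata}\label{sec:core}

We begin with the technical theorem, and then prove the lemmata that it uses. Lemma \ref{lem:onestep} reduces the invariance of $\Pc(T)$ to an inequality in one variable. Lemma \ref{lem:uniform} verifies this inequality for bounded weights, and Lemmas \ref{lem:quantile} and \ref{lem:gauss} verify it for Gaussian weights. Lemma \ref{lem:subg} gives the subgaussian bound.

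\begin{theorem}\label{thm:core}
For any data matrix $X$ and the iterates of \eqref{eq:first}, put
\[
S_t=\big(u_t,\ \eps\|X_1\|_2(w_1-q_1),\ \dots,\ \eps\|X_t\|_2(w_t-q_t)\big)\in\R^{m+t}.
\]
Then $S_t\in\Pc(TR^2)$ for all $t\le N$ in each of the following cases:
\begin{enumerate}
\item[(a)] Assumption \ref{as:bdd} holds, and $(\eps,T)$ is $(0,1/(\pi^2-4))$ or $(1/3,2/5)$;
\item[(b)] Assumption \ref{as:gauss} holds, and $\eps\in(0,1]$ and $T$ are suitable constants depending only on $A$ and $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Odd functions vanish at the origin, so the claim holds for $S_0=0$. Assume it for $S_{t-1}$. Choose an orthonormal basis of $\R^m$ whose first vector is parallel to $X_t$. By \eqref{eq:step}, after reordering the coordinates,
\[
S_{t-1}/\|X_t\|_2=(y_t,Z),\qquad S_t/\|X_t\|_2=\big(\xi_t,\ \eps(\xi_t-y_t),\ Z\big).
\]
The first vector belongs to $\Pc(T')$, where $T'=TR^2/\|X_t\|_2^2\ge T$. We must show that the second does too.

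In case (b), this follows from Lemmas \ref{lem:onestep} and \ref{lem:gauss}. In case (a), Lemma \ref{lem:law} lets us replace $\xi_t$ by $\soft_b(y_t)+U$, where $b\ge\frac12$ is random and independent of $(y_t,Z,U)$. For each fixed $b$ the claim follows from Lemmas \ref{lem:onestep} and \ref{lem:uniform}. The inequality defining $\Pc(T')$ is linear in the law, so we may average over $b$.
\end{proof}

A \emph{step} is a random $1$-Lipschitz map $F:\R\to\R^2$ such that $F(0)$ has finite moments of all orders and $F(-y)$ has the law of $-F(y)$ for each $y$. For a test function $f$ on $\R^2$, not necessarily odd, put
\[
M(y)=\E f(F(y)),\qquad G_y=f(F(y))-M(y),\qquad \Ec(y)=\E\|\nabla f(F(y))\|_2^2.
\]
We regard $G_y$ as an element of $L^2$. Primes denote derivatives in $y$, and $f_1,f_2$ denote the partial derivatives of $f$ evaluated at $F(y)$. Since $G_y'$ has mean zero, for almost every $y$ we have
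\begin{equation}\label{eq:pyth}
M'(y)^2+\|G_y'\|^2=\E\langle\nabla f(F(y)),F'(y)\rangle^2\le\Ec(y).
\end{equation}

\begin{definition}
A step is \emph{$T$-admissible} if there are a $1$-Lipschitz map $\Psi:L^2\to\R$ with $\Psi(0)=0$ and a Lipschitz function $\tau:[0,\infty)\to[0,1]$ with $\tau(0)=0$ that have the following property. For every test function $f$, the function $\psi(y)=\tau(y)\Psi(G_y)$ satisfies
\begin{equation}\label{eq:adm}
\|G_y\|^2-\psi(y)^2\le T\big(\Ec(y)-M'(y)^2-\psi'(y)^2\big)\quad\text{for almost every }y>0.
\end{equation}
\end{definition}

The left side of \eqref{eq:adm} is nonnegative, so the inequality persists when $T$ is increased.

\begin{lemma}\label{lem:onestep}
Let $F$ be $T$-admissible and let $T'\ge T$. If the random vector $(Y,Z)$ in $\R\times\R^n$ belongs to $\Pc(T')$ and is independent of $F$, then $(F(Y),Z)\in\Pc(T')$.
\end{lemma}
\begin{proof}
Symmetry and the finiteness of moments are immediate. Let $f$ be an odd test function on $\R^2\times\R^n$. Applying the definitions above to $f(\cdot,z)$ gives $M(y,z)$, $G_{y,z}$ and, for $y\ge0$, $\psi(y,z)$. The function $M$ is odd. Extend $\psi$ to $y<0$ by $\psi(y,z)=-\psi(-y,-z)$. Since $\psi(0,z)=0$, both $M$ and $\psi$ are odd and locally Lipschitz on $\R^{1+n}$.

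Let $\partial_i$ denote differentiation in $z_i$. Because $\Psi$ is $1$-Lipschitz and $\tau\le1$, almost everywhere on $\{y>0\}$ we have
\[
(\partial_iM)^2+(\partial_i\psi)^2\le(\partial_iM)^2+\|\partial_iG_{y,z}\|^2=\E_F\big(\partial_if(F(y),z)\big)^2.
\]
Sum over $i$ and add \eqref{eq:adm}, with $T'$ in place of $T$. This gives
\[
\|\nabla M\|_2^2+\|\nabla\psi\|_2^2\le\Lambda(y,z):=\E_F\|\nabla f(F(y),z)\|_2^2-\frac{\E_Ff(F(y),z)^2-M^2-\psi^2}{T'}.
\]
Both sides are even, so the inequality holds almost everywhere on $\R^{1+n}$. The function $\Lambda$ is continuous and grows at most polynomially. Lemma \ref{lem:class}(b) therefore gives $\E(M^2+\psi^2)(Y,Z)\le T'\,\E\Lambda(Y,Z)$. The terms $M^2+\psi^2$ cancel, leaving
\[
\E f(F(Y),Z)^2\le T'\,\E\|\nabla f(F(Y),Z)\|_2^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:uniform}
For $b\ge\frac12$ and $0\le\eps\le\frac13$, the step $F(y)=\big(\soft_b(y)+U,\ \eps(U-\clip_b(y))\big)$ is $T$-admissible with
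\[
T=\frac{1+\eps^2}{\pi^2-4-\eps^2(\pi+2)^2}\le\frac25 .
\]
\end{lemma}
\begin{proof}
Take $\Psi=\|\cdot\|$ and $\tau(y)=\min\{2y,1\}$. For $y>\frac12$ the left side of \eqref{eq:adm} is zero. Its right side is nonnegative by \eqref{eq:pyth}, because $|\psi'|\le\|G_y'\|$.

Let $0<y<\frac12$. Then $F'(y)=(0,-\eps)$, so \eqref{eq:pyth} gives $M'^2+\|G_y'\|^2=\eps^2\|f_2\|^2$. Lemma \ref{lem:standard}(a) gives $\pi\|G_y\|\le\|f_1\|+\eps\|f_2\|$. Since $|\psi'|\le\|G_y'\|+2\|G_y\|$, the triangle inequality in $\R^2$ yields
\[
\sqrt{M'^2+\psi'^2}\le\eps\|f_2\|+2\|G_y\|\le\frac{2\|f_1\|+\eps(\pi+2)\|f_2\|}\pi.
\]
By the Cauchy--Schwarz inequality,
\[
M'^2+\psi'^2\le\frac{4+\eps^2(\pi+2)^2}{\pi^2}\,\Ec,\qquad \|G_y\|^2\le\frac{1+\eps^2}{\pi^2}\,\Ec .
\]
These two bounds imply \eqref{eq:adm}.
\end{proof}

This completes the proof for bounded weights. Gaussian weights can overload the quantizer even at $y=0$, so the step never contracts for every outcome. We will need a different choice of $\Psi$.

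Let Assumption \ref{as:gauss} hold, and let $\rho$ be the density of $w_t$. Put $y_0=\frac13(A+\frac12)$. The assumption forces $A\ge1$, so $y_0\ge\max\{\sigma,\frac12\}$. Let $\tau$ be linear on each half of $[0,y_0]$, with $\tau(0)=0$, $\tau(y_0/2)=\frac58$, and $\tau=1$ on $[y_0,\infty)$. Let $\xi(y,g)$ be the quantile of order $\Gamma(g)$ of $r(y+w_t)$. For $g\sim\Nc(0,1)$, the variable $\xi(y,g)$ then has the law of $r(y+w_t)$.

\begin{lemma}\label{lem:quantile}
The function $\xi$ is continuous and piecewise $C^1$. Its derivatives $s=\partial_y\xi$ and $k=\partial_g\xi$ have the following properties.
\begin{enumerate}
\item[(a)] On the event $O_y=\{|y+\sigma g|>3y_0\}$, we have $s=1$ and $k=\sigma$.
\item[(b)] We have $-0.86\le s\le1$, $0\le k\le3\sigma$, and $\E(1-s)=h(y):=\sum_{b\in\Bc}\rho(b-y)$.
\item[(c)] For almost every $y\in(0,y_0)$, we have $\E\big[s^2+(\tau'(y)k+\tau(y)|gs|)^2\big]\le0.9$.
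\end{enumerate}
\end{lemma}
\begin{proof}
On $O_y$ we have $\xi=y+\sigma g\mp A$, which gives (a). Elsewhere $|\xi|\le\frac12$. For $|x|<\frac12$, the set $\{r\le x\}$ is a union of intervals with right endpoints $x+\Ac$ and finite left endpoints $\Bc$. The derivative of $\P(r(y+w_t)\le x)$ in $x$ is thus $p_y(x)=\sum_{q\in\Ac}\rho(x+q-y)$, and its derivative in $y$ is $h(y)-p_y(x)$. Implicit differentiation gives
\[
s=1-\frac{h(y)}{p_y(\xi)},\qquad k=\frac{\gamma(g)}{p_y(\xi)}\qquad\text{when }|\xi|<\tfrac12 .
\]
In particular $\E(1-s)=h(y)$.

Put $\lambda=x+\frac12$. Each $b\in\Bc$ equals $\lambda b_-+(1-\lambda)b_+$, where $b_\pm=b+x\pm\frac12\in x+\Ac$. The formula for $\rho$ and the AM--GM inequality give
\[
\rho(b-y)\le e^{1/(8\sigma^2)}\big(\lambda\rho(b_--y)+(1-\lambda)\rho(b_+-y)\big).
\]
Summing over $b$ gives $h(y)\le1.86\,p_y(x)$, so $s\ge-0.86$. Lemma \ref{lem:standard}(b), applied to $\{r\le\xi\}$, gives $\gamma(g)/\sigma\le p_y(\xi)+h(y)\le3p_y(\xi)$. Hence $k\le3\sigma$, and (b) is proved.

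For (c), consider each half of $(0,y_0)$ separately. With the values in the table below, we have $3y_0-y\ge\zeta y_0$, $\tau'=\beta/y_0$, and $\tau\le\tau_*$.

By Poisson summation, every sum $\sum_{j\in\mathbb Z}\rho(x+j)$ is within $2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}\le0.037$ of $1$. Both $p_y(x)$ and $h(y)$ are such sums with two tails removed. The right tail starts at a distance $a\ge\zeta y_0$ from $y$. Since $a\ge\zeta\sigma$, $a\ge\zeta/2$, and $x\gamma(x)$ decreases for $x\ge1$, this tail is at most
\[
\rho(a)+\int_a^\infty\rho\le2\gamma(\zeta)+\bar\Gamma(\zeta).
\]
The left tail obeys the same bound with $3$ in place of $\zeta$. Thus $p_y(x)$ and $h(y)$ lie in $[p_*,1.037]$. Off $O_y$ we get $k\le\gamma(g)/p_*$ and $|s|\le1.037/p_*-1\le s_*$.

We have $\tau'\le2\beta$, $\E\gamma(g)^2=1/(2\pi\sqrt3)$, and $\E|g|\gamma(g)=1/(2\pi)$. So the complement of $O_y$ contributes at most
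\[
J_1=s_*^2(1+\tau_*^2)+\frac{2\beta^2}{\pi\sqrt3\,p_*^2}+\frac{2\beta\tau_*s_*}{\pi p_*}
\]
to the expectation in (c). Also $O_y\subset\{g>\zeta\}\cup\{g<-3\}$ and $\tau'\sigma\le\beta$. So $O_y$ contributes at most
\[
J_2=\sum_{x\in\{\zeta,3\}}\Big[(1+\beta^2+\tau_*^2)\bar\Gamma(x)+(2\beta\tau_*+\tau_*^2x)\gamma(x)\Big].
\]
The values are as follows.
\[
\begin{array}{c|ccccc|cc}
y&\zeta&\beta&\tau_*&p_*&s_*&J_1\le&J_2\le\\\hline
(0,y_0/2)&2.5&5/4&5/8&0.91&0.14&0.80&0.08\\
(y_0/2,y_0)&2&3/4&1&0.82&0.27&0.62&0.28
\end{array}
\]
In both rows $J_1+J_2\le0.9$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Under Assumption \ref{as:gauss} there are $\eps\in(0,0.1]$ and $T$, depending only on $A$ and $\sigma$, such that $F(y)=\big(\xi(y,g),\ \eps(\xi(y,g)-y)\big)$ is a $T$-admissible step.
\end{lemma}
\begin{proof}
We have $F'(y)=(s,-\eps(1-s))$. For $\eps\le0.1$, Lemma \ref{lem:quantile}(b) gives
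\begin{equation}\label{eq:diss}
\|F'(y)\|_2^2=1-(1-s)\big(1+s-\eps^2(1-s)\big)\le1-\frac{1-s}{10}.
\end{equation}
So $F$ is a step. Moreover $\partial_gG_y=k(f_1+\eps f_2)$, and Lemma \ref{lem:standard}(a) gives
\begin{equation}\label{eq:Gbound}
\|G_y\|^2\le16\sigma^2\Ec(y).
\end{equation}

\emph{The map $\Psi$.} For $G\in L^2$, put $\ell=|\E gG|$ and $n=\|G-(\E gG)g\|$. The map $G\mapsto(\ell,n)$ is $1$-Lipschitz, and $\ell^2+n^2=\|G\|^2$. Define $\Psi(G)=\Psi_0(\ell,n)\geq0$ by
\[
\Psi_0^2=\ell^2+n^2-(1-\eps^2)\delta^2,\qquad \delta=(n\cos\eps-\ell\sin\eps)_+.
\]
Where $\delta=0$, this is the Euclidean norm. Where $\delta>0$, we have $\Psi_0^2=P^2+\eps^2\delta^2$ in the orthonormal coordinates $(P,\delta)$, with $P=\ell\cos\eps+n\sin\eps$. Differentiation shows that, away from the origin,
\begin{equation}\label{eq:Psi}
0\le\partial_n\Psi_0\le2\eps,\qquad 1-\|\nabla\Psi_0\|_2^2=\frac{\eps^2(1-\eps^2)\delta^2}{\Psi_0^2}\ge\eps^2\,\frac{\|G\|^2-\Psi(G)^2}{\|G\|^2}.
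\end{equation}
In particular $\Psi$ is $1$-Lipschitz. We use it together with the function $\tau$ defined above.

\emph{The region $0<y<y_0$.} By \eqref{eq:Psi}, we have $\Psi(G_y)\le|\E gG_y|+2\eps\|G_y\|$. The derivative of $\Psi(G_y)$ is likewise at most $|\E gG_y'|+2\eps\|G_y'\|$ in absolute value. Gaussian integration by parts gives $\E gG_y=\E k(f_1+\eps f_2)$, and the chain rule gives $M'+G_y'=sf_1-\eps(1-s)f_2$. Using \eqref{eq:pyth} and \eqref{eq:Gbound}, we obtain
\begin{align*}
|M'|&\le\E|sf_1|+C_\sigma\eps\sqrt\Ec,\\
|\psi'|&\le\E\big[|f_1|(\tau'k+\tau|gs|)\big]+C_\sigma\eps\sqrt\Ec,
\end{align*}
where $C_\sigma$ depends only on $\sigma$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:quantile}(c),
\[
M'^2+\psi'^2\le\big(\sqrt{0.9}+2C_\sigma\eps\big)^2\Ec .
\]
Fix $\eps$ so that the right side is at most $0.95\,\Ec$. By \eqref{eq:Gbound}, inequality \eqref{eq:adm} holds in this region whenever $T\ge320\sigma^2$.

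\emph{The region $y>y_0$.} Here $\psi=\Psi(G_y)$. Put $B^2=\Ec-M'^2$, so that $\|G_y'\|^2\le B^2$ by \eqref{eq:pyth}. If $\delta(G_y)=0$, the left side of \eqref{eq:adm} vanishes and the right side is nonnegative. We claim that there is $K_0=K_0(A,\sigma)$ such that, for all $f$ and $y>y_0$,
\begin{equation}\label{eq:cone}
\delta(G_y)>0\quad\Longrightarrow\quad\|G_y\|^2\le K_0B^2.
\end{equation}
Given this, in the case $\delta(G_y)>0$ we deduce from \eqref{eq:Psi} that
\[
B^2-\psi'^2\ge(1-\|\nabla\Psi_0\|_2^2)B^2\ge\frac{\eps^2}{K_0}\big(\|G_y\|^2-\psi^2\big).
\]
So \eqref{eq:adm} holds everywhere with $T=\max\{320\sigma^2,K_0/\eps^2\}$.

It remains to prove \eqref{eq:cone}. If it fails, then by \eqref{eq:Gbound} there is a sequence of pairs $(f,y)$ with $\delta(G_y)>0$, $\Ec(y)=1$, and $B\to0$. Changing the sign of $f$ if necessary, we have
\[
M'=\E\langle\nabla f(F(y)),F'(y)\rangle\to1 .
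\]
Both random vectors have $L^2$ norm at most one. Hence $\E\|F'(y)\|_2^2\to1$, and $\nabla f(F(y))-F'(y)\to0$ in $L^2$. By \eqref{eq:diss} and Lemma \ref{lem:quantile}(b), $h(y)\to0$. As $h$ is positive and continuous, $y\to\infty$, so $\P(O_y)\to1$.

The quantities $F'(y)$ and $k$ are bounded, and they equal $(1,0)$ and $\sigma$ on $O_y$. It follows that $\partial_gG_y=k(f_1+\eps f_2)\to\sigma$ in $L^2$. By Lemma \ref{lem:standard}(a), $\|G_y-\sigma g\|\to0$. Thus $(\ell,n)\to(\sigma,0)$, and eventually $\delta(G_y)=0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:subg}
If Assumption \ref{as:bdd} holds with $|v_t|\le A-1$, then $\E e^{\langle\theta,u_t\rangle}\le e^{5R^2\|\theta\|_2^2/8}$ for all $\theta\in\R^m$ and $t\le N$.
\end{lemma}
\begin{proof}
We represent $u_t$ as a mixture of odd Lipschitz images of a Gaussian vector. Let $\zeta$ be uniform on $[-1,1]$, let $g\sim\Nc(0,1)$ be independent of it, and put
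\[
P=\sqrt{1-\zeta^2}\,\sin\big(\pi(\Gamma(g)-\tfrac12)\big).
\]
Then $(P,\zeta)$ has the law of two coordinates of a uniform point on the unit sphere of $\R^3$. By Archimedes' theorem, $P\cos\vartheta+\zeta\sin\vartheta$ is uniform on $[-1,1]$ for every $\vartheta$. By Lemma \ref{lem:law}, the conditional law of $\xi_t$ given $y_t=y$ is therefore that of
\[
\Xi(y,g)=\soft_b(y)+\tfrac12\big(P\cos\vartheta(y)+\zeta\sin\vartheta(y)\big),\qquad \vartheta(y)=\tfrac\pi2\clip_1(y),
\]
where $b\ge1$ is an independent copy of $A-v_t$.

Fix $b$ and $\zeta$. Then $\Xi$ is continuous and $\Xi(-y,-g)=-\Xi(y,g)$. For $|y|>1$ we have $|\partial_y\Xi|\le1$ and $\partial_g\Xi=0$. For $|y|<1$ we have $(\partial_y\Xi)^2\le\pi^2/16$ and $(\partial_g\Xi)^2\le\pi/8$. In both cases $(\partial_y\Xi)^2+\frac45(\partial_g\Xi)^2\le1$, so
\[
|\Xi(y,g)-\Xi(\bar y,\bar g)|^2\le|y-\bar y|^2+\tfrac54|g-\bar g|^2.
\]

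Generate the Markov chain $(u_t)$ from independent triples $(b_t,\zeta_t,g_t)$ in this way, and condition on all the $b_t$ and $\zeta_t$. For two Gaussian sequences $g$ and $\bar g$, equation \eqref{eq:step} gives
\[
\|u_t-\bar u_t\|_2^2\le\|u_{t-1}-\bar u_{t-1}\|_2^2+\tfrac54R^2|g_t-\bar g_t|^2.
\]
By induction, $u_t$ is an odd function of $(g_1,\dots,g_t)$ with Lipschitz constant at most $R\sqrt{5/4}$. Its conditional mean is zero. Apply Lemma \ref{lem:standard}(c) to $\langle\theta,u_t\rangle$ and remove the conditioning.
\end{proof}

\end{document}
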